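\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{a4}
\usepackage{natbib}

\def\dd{{\rm d}}
\def\tr{\mbox{\rm tr}}
\def\dist{{\rm dist}}
\def\TT{^\top}
\def\me{\epsilon}
\def\Bb{\mathbf{B}}
\def\Mb{\mathbf{M}}
\def\fb{\mathbf{f}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\SA{{\mathscr A}}
\def\SC{{\mathscr C}}
\def\SN{{\mathscr N}}
\def\SP{{\mathscr P}}
\def\SQ{{\mathscr Q}}
\def\qed{\hfill$\square$}

\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vsp}{\vspace{0.3cm}}

\begin{document}

\title{A dimension-free comparison between finding \\ and certifying an optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rules that delimit the support of optimal designs, such as that of Pronzato [Stat.\ \& Prob.\ Lett., 83:2721--2728, 2013], reduce the number of candidate points handled by an algorithm. We ask how many points are needed. The regressors are seen only through evaluations and satisfy a known relative smoothness bound $L$, of order one on a connected compact metric space, or of order two on a cube in angular variables. We give a deterministic algorithm that guarantees efficiency $1/(1+\me)$ after at most $\lceil\log_{4/3}(1/\me)\rceil$ rounds of finite convex design problems. For every such model, it uses at most $12$ times as many points as the smallest set, chosen with full knowledge of the model, that certifies this efficiency under the bound $10^5L$. The constants do not depend on the number of parameters or factors, on conditioning, or on the criterion, which may be any information function, or of Bayesian $D$-optimal or maximin type. On a cube, a variational formula gives the number of points up to constants that depend only on the number of factors.
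\end{abstract}

{\bf keywords} Approximate design; optimum design; candidate points; adaptive mesh; instance optimality

%______________________________________________________________________________________
\section{Introduction and motivation}\label{S:Intro}

Let $(S,\rho)$ be a compact metric space of experimental conditions and $\xb:S\to\mathbb{R}^m$ a continuous vector of regressors. A design $\xi$ is a probability measure on $S$, with information matrix
$$
\Mb(\xi)=\int_S \xb(s)\xb\TT(s)\,\xi(\dd s)\,.
$$
One wishes to maximize $\phi(\xi)=\Phi[\Mb(\xi)]$, where $\Phi$ is an information function, for instance one of the $\phi_p$-criteria of \citet{Kiefer74}. Every information function is the infimum of $\tr(\Bb\Mb)$ over a convex set of non-negative definite matrices $\Bb$ \citep[Chap.~5]{Pukelsheim93}, and this is the only property that we use. We therefore let the {\em model} $\xb$ take its values in any real Banach space $E$, and consider
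\begin{equation}\label{crit}
\phi(\xi)=\inf_{N\in\SN}\int_S N[\xb(s)]\,\xi(\dd s)\,,
\end{equation}
where $\SN$ is a given non-empty convex set of squares of continuous seminorms on $E$. Besides the $\phi_p$-class, this covers $E$- and $c$-optimality, parameter subsystems and multiresponse models. It also covers Bayesian $D$-optimal and maximin design for nonlinear models, where $E$ has infinite dimension. We write $\phi^*=\phi^*(\xb)=\max_\xi\phi(\xi)$ and suppose that $\phi^*>0$.

The cost of a design algorithm is governed by the number of candidate points. \citet{HP07} for $D$-optimality, and \citet{Pronzato13} for the strictly concave $\phi_p$-criteria, reduce this number by deleting points that cannot support an optimal design; see also \citet{HR19} and \citet{SP23}. Deletion starts from a fine grid, and at accuracy $\me$ it keeps the points whose sensitivity is within a margin of order $\sqrt\me$ of the maximum. \citet[Sect.~5]{Pronzato13} ends by calling for algorithms that exploit such a delimitation when points are added, as they must be on an infinite region. The question behind this is how few candidate points a given problem requires, and whether an algorithm can get close to that number.

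Partial answers are known. Fixed meshes of order $\me^{-d/2}$ points suffice for polynomial regression with $d$ factors \citep{BPV20}. The adaptive methods of \citet{YBT13} and \citet{SSB24} work with small sets, but they search the whole region for a violation of the Equivalence Theorem at each iteration. For total variation minimization over measures, \citet{FGW23} refine a dyadic mesh and obtain $O(\log(1/\me))$ points, under a non-degeneracy assumption and with constants that depend on the problem. Lower bounds for each individual problem are available for the maximization of one Lipschitz function, which corresponds to $m=1$. There, following \citet{HJL91}, \citet{BCG21} determine the number of evaluations needed for a certified answer up to a factor $\log(1/\me)$ and constants that depend on $d$.

We compare an algorithm with the smallest {\em certificate}: the smallest set of points at which the values of the model prove that some design is nearly optimal. When $m=1$, the rule of \citet{Piyavskii72} is to evaluate where an upper bound is largest. In general, an upper bound on $\phi^*$ is attained by a design with many support points, and one does not know which of them deserve attention. Refining near all of them, as in the witness-set method of \citet{BHKR05}, leads to a guarantee proportional to the Carath\'eodory number, of order $m^2$. For Bayesian and maximin criteria no such number is available \citep{BD07}.

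Theorem~\ref{Th:main} shows that this loss can be avoided. If $S$ is connected and the model satisfies a known smoothness bound $L$ in the sense of Sect.~\ref{S:basic}, then $\lceil\log_{4/3}(1/\me)\rceil$ rounds of refinement suffice, and the number of points is at most $12$ times the size of the smallest certificate for the bound $10^5L$. We assume neither differentiability of the criterion, nor uniqueness, nonsingularity or finite support of the optimal design. The idea is to delimit the {\em mass} of a design instead of its support. The relevant inequality is then linear in $\me$, and it shows that at least half of the effort is spent near points that a certificate must contain.

Section~\ref{S:basic} defines the smoothness classes and certificates. The algorithm and the main results are in Sect.~\ref{S:main}, three examples are treated in Sect.~\ref{S:Examples}, and Sect.~\ref{S:Concl} discusses limitations. The appendix completes the proofs of the theorems.

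%______________________________________________________________________________________
\section{Smooth models and their basic properties}\label{S:basic}

We treat two settings together, indexed by the order of smoothness $\nu$.
\begin{itemize}
\item[$\nu=1$:] $S$ is any connected compact metric space, and models are continuous.
\item[$\nu=2$:] $S=[0,\pi]^d$ with the Euclidean distance, and models are continuously differentiable maps on $\mathbb{R}^d$ that are even and $2\pi$-periodic in each variable. A model on $[-1,1]^d$ takes this form when its factors are written $\cos s_1,\ldots,\cos s_d$.
\end{itemize}
For a seminorm $\|\cdot\|$ on $E$ and a model $\yb$, let $[\yb]_0=\max_S\|\yb\|$ and let $[\yb]_1$ be the Lipschitz constant of $\yb$. When $\nu=2$, let $[\yb]_2$ be the supremum, over all lines travelled at unit speed, of the Lipschitz constant of the derivative of $\yb$ along the line. The same notation is used for real functions.

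Fix a family $\SP$ of continuous seminorms that contains $\sqrt N$ for all $N\in\SN$. For $L>0$, the class $\SC(L)$ consists of the models such that
\begin{equation}\label{class}
[\xb]_\nu\leq L^\nu\,[\xb]_0 \quad\mbox{for every seminorm in } \SP\,.
\end{equation}
When $E=\mathbb{R}^m$ one may take all seminorms. Then (\ref{class}) says that each linear combination $f$ of the regressors satisfies $[f]_\nu\leq L^\nu\max|f|$, a condition that is invariant under linear reparametrization. Since these $f$ form a finite-dimensional space, every Lipschitz model ($\nu=1$) and every $C^2$ model ($\nu=2$) belongs to some $\SC(L)$. For polynomial regression of total degree $n$ on $[-1,1]^d$, in angular variables, Bernstein's inequality gives $L=n$.

Throughout, $\me\in(0,1]$. A finite set $Q\subset S$ is an {\em $(\me,L)$-certificate} for $\xb\in\SC(L)$ if it carries a design $\xi$ such that
\begin{equation}\label{cert}
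\phi^*(\tilde\xb)\leq(1+\me)\,\phi(\xi) \quad\mbox{for all } \tilde\xb\in\SC(L) \mbox{ with } \tilde\xb=\xb \mbox{ on } Q\,.
\end{equation}
Note that $\phi(\xi)$ is the same for all these models. We denote by $n^*(\xb,\me,L)$ the smallest size of such a set. Call a method {\em valid} on $\SC(L)$ if it sees the model only through evaluations and, for all models in $\SC(L)$, always returns a design on the evaluated points with efficiency at least $1/(1+\me)$. The points evaluated by a valid method form a certificate, because it cannot distinguish $\xb$ from $\tilde\xb$. It thus needs at least $n^*(\xb,\me,L)$ evaluations, even if it was devised especially for $\xb$.

Let $\SQ$ be the uniform closure of the set of functions $s\mapsto N[\xb(s)]$, $N\in\SN$. It is convex, and its elements are called {\em sensitivity functions}. Formula (\ref{crit}) extends to finite non-negative measures $w$ as $\phi(w)=\inf_{q\in\SQ}\int q\,\dd w$. This extension is homogeneous, superadditive and upper semicontinuous.

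\begin{lemma}\label{L:basic}
For $\xb\in\SC(L)$ the following hold.
\begin{itemize}
\item[(i)] $[\xb]_1\leq2L[\xb]_0$ for every seminorm in $\SP$.
\item[(ii)] If $q\in\SQ$ and $\tau\geq\max q$, then $(1-q/\tau)^{1/\nu}$ is $2L$-Lipschitz.
\item[(iii)] Every $q\in\SQ$ has $\max q\geq\phi^*$, with equality for some $q_*\in\SQ$.
\end{itemize}
\end{lemma}

\noindent{\em Proof.}
By continuity it suffices to prove ($ii$) for $q=\|\xb\|^2$. For $\nu=1$, ($i$) is trivial and $|q(s)-q(s')|\leq2L\tau\rho(s,s')$.

For $\nu=2$, take a linear functional $\lambda$ with $|\lambda|\leq\|\cdot\|$, a positive $\tau\geq[\xb]_0^2$, and put $g=1-\lambda(\xb)/\sqrt\tau\in[0,2]$. Along any line, $0\leq g+hg'+L^2h^2/2$ for all real $h$, so that $g'^2\leq2L^2g$. By the Hahn--Banach theorem, $\|\xb\|$ is the supremum of the functions $\lambda(\xb)$. This gives ($i$), and shows that $G=(1-\|\xb\|/\sqrt\tau)^{1/2}$, the infimum of the functions $\sqrt g$, is $(L/\sqrt2)$-Lipschitz. Now $(1-q/\tau)^{1/2}=G\sqrt{2-G^2}$, which is a $\sqrt2$-Lipschitz function of $G\in[0,1]$.

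The minimax theorem of \citet{Fan53} applies to a bi-affine function on a product of convex sets when one set is compact and the function is continuous on it. It gives $\phi^*=\inf_{q\in\SQ}\max q$. By ($ii$) and the Arzel\`a--Ascoli theorem, bounded subsets of $\SQ$ are relatively compact, so the infimum is attained. \qed

\vsp
Part ($iii$) is the Equivalence Theorem in dual form. For a guarantee within $1+\me$, the function $q_*$ may be replaced by any member of
$$
\SQ_\me=\{q\in\SQ:\ \max q\leq(1+\me)\phi^*\}\,.
$$
The {\em slack} of $q\in\SQ_\me$ is the function
$$
\Delta_q=1-\frac{q}{(1+\me)\phi^*}\in[0,1]\,.
$$
Any optimal design $\xi^*$ satisfies $\int\Delta_q\,\dd\xi^*\leq\me$, and thus has at least half of its mass in $\{\Delta_q\leq2\me\}$. Our algorithm rests on a version of this observation in which $\me$ is replaced by the local resolution of a mesh.

%______________________________________________________________________________________
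\section{An adaptive mesh comparable to the smallest certificate}\label{S:main}

%--------------------------------------------------------------------------------------
\subsection{Bounds on $\phi^*$ from a mesh}

Take $\xb\in\SC(L)$ and put $h_j=4^{-j}/(24L)$. Choose finite sets $Y_0\subset Y_1\subset\cdots\subset S$, where $Y_j$ is maximal among sets with mutual distances at least $h_j$. They depend on $S$ and $L$ only. Attach each point of $Y_{j+1}$ to one nearest point of $Y_j$, which is at distance less than $h_j$.

A {\em node} is a pair $a=(v,j)$ with centre $v\in Y_j$. Its {\em children} are the nodes $(y,j+1)$ with $y$ attached to $v$; they include $(v,j+1)$. Its {\em cost} $c_a$ is the number of children with $y\neq v$. Its {\em radius} and {\em resolution} are
$$
R_a=\tfrac43\,h_j\,,\qquad r_a=(2LR_a)^\nu=(4^{-j}/9)^\nu\leq 1/9\,.
$$
We write $q(a)$ for $q(v)$, and identify weights $w=(w_a)$ on nodes with a measure on their centres.

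To {\em refine} a node is to replace it by its children, which requires $c_a$ new evaluations of the model. A {\em mesh} $\SA$ is a set of nodes obtained from $Y_0\times\{0\}$ by finitely many refinements. Every $s\in S$ lies within $R_a$ of the centre of some $a\in\SA$. Indeed, for large $J$ the point $s$ is within $h_J$ of a point of $Y_J$, whose node has an ancestor $a=(v,j)$ in $\SA$, and $h_j+\cdots+h_J\leq R_a$.

\begin{lemma}\label{L:mesh}
Let $\SA$ be a mesh and $\tau>0$.
\begin{itemize}
\item[(i)] If $q\in\SQ$ and $q(a)\leq\tau(1-r_a)$ on $\SA$, then $\phi^*\leq\max q\leq\tau$.
\item[(ii)] Let $\kappa_a>0$, $a\in\SA$. If $\phi(w)\leq\tau\sum_a\kappa_aw_a$ for all $w\geq0$ on $\SA$, then some $q\in\SQ$ satisfies $q(a)\leq\tau\kappa_a$ on $\SA$.
\end{itemize}
\end{lemma}

\noindent{\em Proof.}
($i$) Take a node $a$ whose centre is within $R_a$ of a maximizer of $q$. Lemma~\ref{L:basic}-($ii$) gives $q(a)\geq(1-r_a)\max q$.
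($ii$) The minimax theorem gives $\inf_q\max_aq(a)/\kappa_a\leq\tau$. A minimizing sequence is bounded on $S$ by ($i$), so the infimum is attained. \qed

\vsp
Consider two ordinary design problems on the mesh, the second with regressors divided by $(1-2r_a)^{1/2}$:
\begin{equation}\label{UV}
\begin{aligned}
V&=\max\Big\{\phi(w):\ w\geq0,\ \sum_{a\in\SA}w_a=1\Big\}\,,\\
U&=\max\Big\{\phi(w):\ w\geq0,\ \sum_{a\in\SA}(1-2r_a)w_a=1\Big\}\,.
\end{aligned}
\end{equation}
Lemma~\ref{L:mesh} shows that $V\leq\phi^*\leq U\leq9V/7$, and provides $q_0,q_1\in\SQ$ with
\begin{equation}\label{q1}
q_0(a)\leq V\,,\qquad q_1(a)\leq U(1-2r_a)\qquad(a\in\SA)\,.
\end{equation}
Applying Lemma~\ref{L:mesh}-($i$) to $(Uq_0+Vq_1)/(U+V)$, we get $\phi^*\leq2UV/(U+V)$; that is,
\begin{equation}\label{gap}
U/V-1\leq2\,(U/\phi^*-1)\,.
\end{equation}

%--------------------------------------------------------------------------------------
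\subsection{Construction of the refinement rule}

Each node has an account, empty when the node is created, and is refined when the account covers its cost. This device comes from the covering algorithm of \citet{BE81}. The payments are set by a design problem with bounded weights, in which coarse nodes are treated optimistically. A related use of an optimistic relaxation, to draw queries in stochastic packing problems, is made by \citet{MY17}.

\paragraph{Algorithm.} Evaluate $\xb$ on $Y_0$, set $\SA=Y_0\times\{0\}$, and repeat the following steps.
\begin{enumerate}
\item Compute $U$ and $V$. If $U\leq(1+\me)V$, stop and return a design that attains $V$.
\item Maximize
\begin{equation}\label{Psi}
\Psi(w,w')=\phi(w+w')-U\sum_{a\in\SA}\big[(1-4r_a)w_a+(1-r_a)w'_a\big]
\end{equation}
subject to $0\leq w_a\leq c_a/r_a$ and $w'_a\geq0$.
\item Pay $r_aw_a$ into the account of each $a\in\SA$. Then refine those nodes of $\SA$ whose account holds at least $c_a$.
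\end{enumerate}

A {\em round} is one execution of Steps 2 and 3, and $T$ denotes the total number of points evaluated. The function $\Psi$ is concave and upper semicontinuous, and (\ref{q1}) gives $\Psi\leq U\sum_ar_a(2w_a-w'_a)$. Its maximum is therefore attained, and any maximizer may be used.

\begin{lemma}\label{L:rate}
Each round multiplies $U-\phi^*$ by at most $3/4$.
\end{lemma}

\noindent{\em Proof.}
Let $\kappa_a=1-r_a$ if $a$ is refined in this round and $\kappa_a=1-4r_a$ otherwise. A node that is not refined has $w_a<c_a/r_a$. Given $z\geq0$ and a small $\eta>0$, we may thus add $\eta z_a$ to $w_a$ at these nodes, and to $w'_a$ at the others. By superadditivity, $\Psi$ increases by at least $\eta[\phi(z)-U\sum_a\kappa_az_a]$, so this quantity is not positive. Lemma~\ref{L:mesh} then gives $q_2\in\SQ$ with $\max q_2\leq U$ and with $q_2(a)\leq U(1-4r_a)$ at all unrefined nodes.

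We also have $\max q_1\leq U$. If $b$ is a child of $a=(v,j)\in\SA$, then $R_a=4R_b$ and $h_j=3R_b$. From (\ref{q1}) and Lemma~\ref{L:basic}-($ii$),
$$
1-q_1(b)/U\geq\big(2^{1/\nu}\,2LR_a-2Lh_j\big)^\nu=(4\cdot2^{1/\nu}-3)^\nu\,r_b\geq4r_b\,.
$$
Put $\bar q=q_1/2+q_2/4+q_*/4$ and $\tau=3U/4+\phi^*/4\leq U$, so that
$$
\tau-\bar q\geq(U-q_1)/2+(U-q_2)/4\,.
$$
The right-hand side is at least $2Ur_b$ at each new node $b$, and at least $Ur_a+Ur_a$ at each unrefined node $a$. Hence $\bar q(a)\leq\tau(1-2r_a)$ on the whole new mesh, and the new value of $U$ is at most $\tau$. \qed

\vsp
We next locate the payments. For $y\in\bigcup_jY_j$, let $j(y)$ be the first index $j$ with $y\in Y_j$. For $q\in\SQ_\me$, define
\begin{equation}\label{Gamma}
\Gamma(q)=\Big\{y\in\bigcup_jY_j:\ \Delta_q^{1/\nu}(y)\leq11\cdot4^{-j(y)}\Big\}\,.
\end{equation}
This set contains $Y_1$. It is a mesh graded according to $q$, a function that the algorithm does not know.

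\begin{lemma}\label{L:count}
$T\leq4\,|\Gamma(q)|$ for every $q\in\SQ_\me$.
\end{lemma}

\noindent{\em Proof.}
In any round the stopping test has failed, so $U>(1+\me/2)\phi^*$ by (\ref{gap}). Therefore
$$
(q+q_*)/2\leq(1+\me/2)\phi^*-(1+\me)\phi^*\Delta_q/2\leq U(1-\Delta_q/2)\,.
$$
The function $\tilde q=q_1/2+(q+q_*)/4\in\SQ$ thus satisfies $\tilde q(a)\leq U[1-r_a-\Delta_q(a)/4]$ on $\SA$. At a maximizer of (\ref{Psi}) we have $\Psi(w,w')\geq\Psi(0,0)=0$. Bounding $\phi(w+w')$ by $\sum_a(w_a+w'_a)\tilde q(a)$, we obtain
\begin{equation}\label{mass}
\sum_{a\in\SA}w_a\,\Delta_q(a)\leq12\sum_{a\in\SA}w_a\,r_a\,.
\end{equation}
Call a node {\em critical} if $\Delta_q(a)\leq24r_a$. By (\ref{mass}), critical nodes receive at least half of the payments of each round. No node ever receives more than $2c_a$ in total, since each payment is at most $c_a$ and the node is refined once it holds $c_a$. The payments cover the cost of all refinements, so
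$$
T-|Y_0|\leq4\sum_{a\ {\rm critical}}c_a\,.
$$
The sum counts the points $y\in Y_{j+1}\setminus Y_j$, $j\geq0$, attached to the centre of a critical node $(v,j)$. For such a point, Lemma~\ref{L:basic}-($ii$) gives
$\Delta_q^{1/\nu}(y)\leq(24/9+1/12)\,4^{-j}=11\cdot4^{-(j+1)}$.
Hence $y\in\Gamma(q)\setminus Y_0$, and the result follows. \qed

%--------------------------------------------------------------------------------------
\subsection{Comparison with certificates}

In the appendix we associate with any $(\me,10^5L)$-certificate $Q$ a function $q\in\SQ_\me$ such that $|\Gamma(q)|\leq3|Q|$. This leads to our main result.

\begin{thm}\label{Th:main}
Consider either setting of Sect.~\ref{S:basic}, any criterion of the form \eqref{crit}, any model $\xb\in\SC(L)$ with $\phi^*>0$, and any $\me\in(0,1]$. The algorithm, given $L$, stops after at most $\lceil\log_{4/3}(1/\me)\rceil$ rounds and returns a design $\xi$ with $\phi(\xi)\geq\phi^*/(1+\me)$. The number $T$ of points that it evaluates satisfies
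$$
n^*(\xb,\me,L)\ \leq\ T\ \leq\ 12\;n^*(\xb,\me,10^5L)\,.
$$
\end{thm}

On a cube, these numbers are described by a single quantity,
\begin{equation}\label{Lambda}
\Lambda(\me)=\inf_{q\in\SQ_\me}\int_S\Delta_q^{-d/\nu}(s)\,\dd s\,.
\end{equation}
For $m=1$ and $\nu=1$ it is an integral of the type found by \citet{HJL91} and \citet{BCG21}. We write $\asymp_d$ for equality up to positive factors that depend on $d$ only.

\begin{thm}\label{Th:cube}
In Th.~\ref{Th:main}, let $S=[0,\pi]^d$ with the Euclidean distance, $\nu\in\{1,2\}$ and $L\geq1$. Then $T\asymp_dL^d\Lambda(\me)$. If moreover $\xb\in\SC(10^{-5}L)$, then
$$
T\ \asymp_d\ n^*(\xb,\me,L)\ \asymp_d\ L^d\Lambda(\me)\,.
$$
On such a model, no method valid on $\SC(L)$ can thus save more than a factor depending on $d$ in the number of evaluations.
\end{thm}

The order of the number of rounds cannot be improved either. A method works in $K$ {\em batches} if it evaluates $K$ successive sets of points, each chosen from the values obtained in the earlier ones.

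\begin{thm}\label{Th:rounds}
Let $S=[0,\pi]$, $\nu\in\{1,2\}$, $m=1$ and $\phi(\xi)=\Mb(\xi)$. There is $L_0\geq1$ such that, for each $C>0$, some $c>0$ has the following property for all small enough $\me$. Any deterministic method that is valid on $\SC(L_0)$, and uses at most $C\,n^*(\xb,\me,10^5L_0)$ evaluations on each nonzero $\xb\in\SC(L_0)$, needs at least $c\log(1/\me)$ batches on one of these models.
\end{thm}

\begin{rmk}\mbox{}
\begin{enumerate}
\item The accuracy $\me$ enters the algorithm only through the stopping test. One sequence of meshes therefore satisfies Th.~\ref{Th:main} for all $\me$ simultaneously.
\item Theorem~\ref{Th:main} compares two different smoothness bounds. On a cube, replacing $L$ by $10^5L$ can multiply $n^*$ by a factor exponential in $d$, which is absorbed in the constants of Th.~\ref{Th:cube}. The number of parameters and the criterion affect the constants of neither theorem.
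\item The lower bound of \citet{BCG21} loses a factor $\log(1/\me)$, but allows any margin between the true and the assumed Lipschitz constants. Theorem~\ref{Th:cube} has no such loss, but requires a large fixed margin.
\end{enumerate}
\end{rmk}

%______________________________________________________________________________________
\section{Examples}\label{S:Examples}

In the first two examples $\nu=2$, and orders of magnitude refer to $\me\to0$ for a fixed model. Put $\delta=1-q_*/\phi^*$, so that $\Delta_{q_*}=(\me+\delta)/(1+\me)$. Every $q\in\SQ_\me$ has $\Delta_q(s_0)\leq\me$ at a maximizer $s_0$, hence $\Delta_q^{1/2}(s)\leq\sqrt\me+2L|s-s_0|$. It follows that $\Lambda(\me)$ is always at least of order $\log(1/\me)$, and at most of order $\me^{-d/2}$.

\paragraph{Example 1.}
Take the product of $d$ quadratic models, $\xb(s)=\bigotimes_{i=1}^d(1,\,\cos s_i,\,\cos^2s_i)\TT$. For $d=2$ this is Example~2 of \citet{Pronzato13}. Here $m=3^d$, and Bernstein's inequality gives $L=2\sqrt d$. For $D$-, $A$- and $E$-optimality, the product of the one-factor optimal designs is optimal and one can take
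$$
q_*(s)/\phi^*=\prod_{i=1}^d(1-\alpha\sin^22s_i)\,,
$$
with $\alpha=3/8$, $5/8$ and $1$ respectively. Thus $\delta$ is of the order of the squared distance to $\{0,\pi/2,\pi\}^d$. In all three cases $\Lambda(\me)$, and therefore $T$, is of exact order $\log(1/\me)$.

For comparison, take $D$-optimality and a uniform grid of step $\sqrt\me$, which has of order $\me^{-d/2}$ points. When the variance function is known to be at most $m+e$, the rule of \citet{HP07} deletes the points where it is below $m\{1+e/2-[e(4+e-4/m)]^{1/2}/2\}$. With the tolerance $e=m\me$, and even at the optimal design, it keeps all points where $\delta$ is less than a constant times $\sqrt\me$. Their number is of order $\me^{-d/4}$.

\paragraph{Example 2.}
The infimum in (\ref{Lambda}) cannot be replaced by its value at $q_*$. Consider $\Phi(\Mb)=\det^{1/2}(\Mb)$ for trigonometric regression on a quarter of a circle: $\xb=(\cos\omega,\,\sin\omega)\TT$ with $\omega=\pi(1-\cos s)/4$. Equal weights on the two endpoints give $\phi^*=1/2$. The function $q_*$ is constant, so the Equivalence Theorem excludes no point, and the integral at $q_*$ is of order $\me^{-1/2}$.

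Define $b>0$ by $(1-b^2)^{-1/2}=1+\me/2$. The matrix
$$
\Bb=\frac{1}{2\sqrt{1-b^2}}\begin{pmatrix}1&-b\\-b&1\end{pmatrix}
$$
has determinant $1/4$, so that $\tr(\Bb\Mb)\geq\Phi(\Mb)$ for all non-negative definite $\Mb$. Hence $q=\xb\TT\Bb\xb=\phi^*(1+\me/2)(1-b\sin2\omega)$ belongs to $\SQ_\me$. Its slack is of order $\me+\sqrt\me\,\sin^2s$, and Th.~\ref{Th:cube} gives $T=O(\me^{-1/4}\log(1/\me))$.

\paragraph{Example 3.}
In a nonlinear model the regressors $\fb(s,\theta)\in\mathbb{R}^m$ depend on a parameter $\theta$ in a compact set $\Theta$. Suppose that $\fb$, and its derivatives in $s$ if $\nu=2$, are jointly continuous. Let $E$ be the space of continuous maps from $\Theta$ to $\mathbb{R}^m$ and $\xb(s)=\fb(s,\cdot)$. Consider the forms
\begin{equation}\label{Bayes}
N(\yb)=\int_\Theta\yb\TT(\theta)\Bb(\theta)\yb(\theta)\,\mu(\dd\theta)\,.
\end{equation}
For a prior $\mu$, let $\Bb(\cdot)$ range over the continuous positive definite functions with $\int\log\det(m\Bb)\,\dd\mu\geq0$. By the inequality of arithmetic and geometric means, (\ref{crit}) is then the Bayesian criterion $\exp\{m^{-1}\int\log\det\Mb(\xi,\theta)\,\mu(\dd\theta)\}$. A maximin criterion $\inf_\theta\Phi_\theta[\Mb(\xi,\theta)]$, with given information functions $\Phi_\theta$, is obtained from forms (\ref{Bayes}) with finitely supported $\mu$.

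Suppose that each local model $\fb(\cdot,\theta)$ satisfies (\ref{class}) for all seminorms on $\mathbb{R}^m$, with a constant $L_1$. Let $Y_0$ be the initial set for $L_1$. As in Lemma~\ref{L:mesh}-($i$), the maximum of $\fb\TT\Bb\fb$ over $S$ is at most $9/8$ times its sum over $Y_0$. For the seminorm $\sqrt N$ this gives
$$
[\xb]_\nu^2\leq L_1^{2\nu}\int_\Theta\max_S(\fb\TT\Bb\fb)\,\dd\mu\leq\tfrac98\,|Y_0|\,L_1^{2\nu}\,[\xb]_0^2\,.
$$
Theorem~\ref{Th:main} thus applies with $\SP=\{\sqrt N:N\in\SN\}$ and a value of $L$ that depends only on $L_1$ and $S$, whatever the prior and the number of support points of the optimal design.

%______________________________________________________________________________________
\section{Limitations and possible extensions}\label{S:Concl}

We have counted candidate points and rounds. The finite problems (\ref{UV}) and (\ref{Psi}) are assumed to be solved exactly, and the geometric work of generating the sets $Y_j$ is not counted. The constants were chosen to keep the proofs short. We do not know how close to one the factor $10^5$ can be brought, and the algorithm has not been compared numerically with existing ones.

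The lower bounds concern methods that know only the values of the model and the class $\SC(L)$. A method that exploits an algebraic form of the regressors, or smoothness of higher order, may need fewer evaluations. Connectedness of $S$ is used only in the comparison with certificates, so Lemmas~\ref{L:rate} and~\ref{L:count} hold with $\nu=1$ on large finite candidate sets as well. An extension of the second-order results to regions defined by general constraints would need a separate treatment of the boundary.

%______________________________________________________________________________________
\section*{Appendix}

We need perturbations whose smoothness does not deteriorate with the dimension. For $\nu=2$ they come from the regularization of \citet{LL86}.

\begin{lemma}\label{L:bump}
For any non-empty finite $Q\subset S$ and $t>0$ there is a function $u=u_{Q,t}$ that vanishes on $Q$ and satisfies
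$$
\min\{1,\dist(s,Q)/t\}^\nu\leq u(s)\leq1\qquad(s\in S)\,.
$$
If $\nu=1$, then $[u]_1\leq1/t$. If $\nu=2$, then $u$ is continuously differentiable, even and $2\pi$-periodic in each variable, with $[u]_1\leq3/t$ and $[u]_2\leq4/t^2$.
\end{lemma}

\noindent{\em Proof.}
For $\nu=1$ take the left-hand side. For $\nu=2$, let $\tilde Q\subset\mathbb{R}^d$ be the orbit of $Q$ under sign changes and translations by $2\pi$ of the coordinates. On $S$, the distances to $\tilde Q$ and to $Q$ coincide. Put $e(z)=\min\{t,\dist(z,\tilde Q)\}$ and
$$
u(s)=t^{-2}\sup_{z\in\mathbb{R}^d}\big[e^2(z)-2|s-z|^2\big]\,.
$$
This function has the required symmetries, and $e^2/t^2\leq u\leq1$. For $s\in Q$ we have $e(z)\leq|s-z|$, so $u(s)=0$.

The function $t^2u(s)+2|s|^2$ is a supremum of affine functions, hence convex. Also,
$$
t^2u(s)-2|s|^2=\sup_z\big[e^2(z)-|z|^2-|z-2s|^2\big]\,.
$$
Here $e^2(z)-|z|^2$ is an infimum of concave functions, so the bracket is jointly concave in $(s,z)$ and its supremum is concave in $s$. Thus $u$ is continuously differentiable with $[u]_2\leq4/t^2$. As in Lemma~\ref{L:basic}, $u'^2\leq2[u]_2\,u\leq8/t^2$ along any line. \qed

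\vsp
\noindent{\em Proof of Th.~\ref{Th:main}.}
Initially $U\leq9\phi^*/7$. By Lemma~\ref{L:rate} and (\ref{gap}), $U/V-1\leq(3/4)^k$ after $k$ rounds, which bounds the number of rounds. Any $\tilde\xb\in\SC(L)$ that agrees with $\xb$ at the evaluated points has the same final $U$ and $V$, so $\phi^*(\tilde\xb)\leq U\leq(1+\me)V$. This gives the efficiency and the inequality $n^*(\xb,\me,L)\leq T$.

Let now $Q=\{v_1,\ldots,v_n\}$ be an $(\me,10^5L)$-certificate, with its design $\xi$. Taking $\tilde\xb=\xb$ in (\ref{cert}) shows that $\phi(\xi)>0$. We show in ($i$) that $|Y_1|<2n$. In ($ii$) we derive from $Q$ a function $q\in\SQ_\me$, and in ($iii$) we show that $|\Gamma(q)\setminus Y_1|<n$. Lemma~\ref{L:count} then gives $T\leq12n$.

($i$) Suppose that $|Y_1|\geq2n$, and take $t=h_1/2=1/(192L)$. The open balls of radius $t$ around the points of $Y_1$ are disjoint, so $n$ of them, with centres $y_1,\ldots,y_n$, avoid $Q$. The function $\chi_i=1-u_{\{y_i\},t}$ equals one at $y_i$ and vanishes outside the $i$th ball. Define
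$$
\tilde\xb=\xb+\sum_{i=1}^n\chi_i\,\big[2\xb(v_i)-\xb(y_i)\big]\,.
$$
Then $\tilde\xb=\xb$ on $Q$ and $\tilde\xb(y_i)=2\xb(v_i)$.

Fix a seminorm in $\SP$. Each vector in brackets has seminorm at most $3[\xb]_0$. If $\nu=1$, at most two of the $\chi_i$ differ between two given points, so $[\tilde\xb]_1\leq(L+6/t)[\xb]_0$. If $\nu=2$, at almost every point of a line at most one $\chi_i''$ is nonzero, so $[\tilde\xb]_2\leq(L^2+12/t^2)[\xb]_0$. In both cases $[\tilde\xb]_\nu\leq(1153L)^\nu[\xb]_0$.

Since $S$ is connected and $Q$ lies outside the $i$th ball, some point is at distance exactly $t$ from $y_i$. It belongs to none of the balls. Every point of $S$ is therefore within $2t$ of a point where $\tilde\xb=\xb$, and Lemma~\ref{L:basic}-($i$) gives $[\tilde\xb]_0\geq(1-4Lt)[\xb]_0\geq[\xb]_0/2$. Hence $\tilde\xb\in\SC(10^5L)$. Moving the mass of $\xi$ from each $v_i$ to $y_i$ shows that $\phi^*(\tilde\xb)\geq4\phi(\xi)$, which contradicts (\ref{cert}).

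($ii$) Take now $t=1/(20\,000L)$, $u=u_{Q,t}$ and $\tilde\xb=(1+u)\xb$. For each seminorm in $\SP$, the product rule and Lemmas~\ref{L:basic}-($i$) and~\ref{L:bump} give $[\tilde\xb]_1\leq(2L+1/t)[\xb]_0$ if $\nu=1$, and
$$
[\tilde\xb]_2\leq2[\xb]_2+2[u]_1[\xb]_1+[u]_2[\xb]_0\leq(2L+3/t)^2[\xb]_0
$$
if $\nu=2$. Since $[\xb]_0\leq[\tilde\xb]_0$, the model $\tilde\xb$ belongs to $\SC(10^5L)$. It agrees with $\xb$ on $Q$, so $\phi^*(\tilde\xb)\leq(1+\me)\phi^*$.

The sensitivity functions of $\tilde\xb$ are the functions $(1+u)^2q$, $q\in\SQ$. By Lemma~\ref{L:basic}-($iii$) applied to $\tilde\xb$, some $q\in\SQ$ satisfies $(1+u)^2q\leq(1+\me)\phi^*$ on $S$. Thus $q\in\SQ_\me$ and $\Delta_q\geq1-(1+u)^{-2}\geq3u/4$, so that
\begin{equation}\label{near}
\Delta_q^{1/\nu}(s)\geq\tfrac34\min\{1,\dist(s,Q)/t\}\qquad(s\in S)\,.
\end{equation}

($iii$) Take $y\in\Gamma(q)\setminus Y_1$ and write $\gamma_y=h_{j(y)}$. If $\rho(z,y)\leq\gamma_y$, then (\ref{Gamma}) and Lemma~\ref{L:basic}-($ii$) give
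$$
\Delta_q^{1/\nu}(z)\leq(11+1/12)\,4^{-j(y)}=266\,L\gamma_y\,.
$$
This is less than $3/4$ because $j(y)\geq2$. Hence (\ref{near}) implies $\dist(z,Q)\leq\frac43\cdot266\,Lt\,\gamma_y\leq0.02\,\gamma_y$.

We apply this to $z=y$ and to a point $z$ at distance exactly $0.11\,\gamma_y$ from $y$. The latter exists since $S$ is connected and the points of $Y_0$ are at distance at least $\gamma_y$ from $y$. We obtain two points of $Q$, both within $0.13\,\gamma_y$ of $y$ and at least $0.07\,\gamma_y$ apart. Join them by an edge $e_y$. We claim that these edges form a forest on $Q$, without repeated edges, so that there are at most $n-1$ of them.

Take finitely many of the edges and insert them in order of non-decreasing $\gamma_y$. We prove by induction that $e_y$ joins two different components, and that the component it creates lies within $\gamma_y/5$ of $y$. Before $e_y$ is inserted, let $Z$ be the component of one of its ends. If $Z$ is not a single point, let $e_{y'}$ be the last edge inserted in it, so that $Z$ lies within $\gamma_{y'}/5$ of $y'$. Since $\gamma_{y'}\leq\gamma_y$, the distinct points $y$ and $y'$ both belong to $Y_{j(y')}$. Therefore
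$$
\gamma_{y'}\leq\rho(y,y')\leq0.13\,\gamma_y+\gamma_{y'}/5\,,
$$
and the diameter of $Z$ is at most $2\gamma_{y'}/5\leq0.065\,\gamma_y$. This last bound also holds when $Z$ is a single point. It is less than the length of $e_y$, so $Z$ does not contain the other end. The new component lies within $(0.13+0.065)\gamma_y\leq\gamma_y/5$ of $y$, which completes the induction. \qed

\vsp
\noindent{\em Proof of Th.~\ref{Th:cube}.}
Below, $C$ denotes constants that depend on $d$ only. Take $q\in\SQ_\me$ and put $D=\Delta_q^{1/\nu}$. The open balls of radius $h_j/2$ around the points $y\in\Gamma(q)$ with $j(y)=j$ are disjoint and contained in $\{D\leq266Lh_j\}$. As $L\geq1$, each has volume at least $h_j^d/C$ in $S$. Summing a geometric series under the integral sign, we get
$$
|\Gamma(q)|\leq C\sum_{j\geq0}h_j^{-d}\,{\rm vol}\{D\leq266Lh_j\}\leq C\int_S(L/D)^d\,\dd s\,.
$$
Lemma~\ref{L:count} then gives $T\leq CL^d\Lambda(\me)$.

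For the converse, take the function $q_1$ of (\ref{q1}) for the final mesh, which has $T$ nodes. Since $U\leq(1+\me)\phi^*$, it belongs to $\SQ_\me$ and $\Delta_{q_1}(a)\geq2r_a$. By Lemma~\ref{L:basic}-($ii$), $\Delta_{q_1}^{1/\nu}\geq(2^{1/\nu}-1)\,2LR_a$ within distance $R_a$ of the centre of $a$. These $T$ balls cover $S$, and each contributes at most $CL^{-d}$ to the integral in (\ref{Lambda}). Hence $L^d\Lambda(\me)\leq CT$.

This last inequality holds for every $L>0$ with $\xb\in\SC(L)$, and $\Lambda(\me)$ does not depend on $L$. If $\xb\in\SC(10^{-5}L)$, apply it together with Th.~\ref{Th:main} to the algorithm run with $10^{-5}L$. This gives $L^d\Lambda(\me)\leq C\,n^*(\xb,\me,L)$, while $n^*(\xb,\me,L)\leq T$ by Th.~\ref{Th:main}. \qed

\vsp
\noindent{\em Proof of Th.~\ref{Th:rounds}.}
Fix a smooth $\beta:\mathbb{R}\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/3,2/3]$. Let $I_0=(1,2)$, and let $I_{i+1}$ be one of the two open halves of the middle third of $I_i$. Let $\beta_i$ be the copy of $\beta$ rescaled to $I_i$, and consider the scalar model
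$$
x=1+\sum_{i\geq0}6^{-\nu i}\beta_i\,.
$$
The derivatives of the $\beta_i$ are nonzero on disjoint sets, so $x\in\SC(L_0)$ for some $L_0\geq1$ that does not depend on the choice of the halves. The maximum of $x$ is less than $3$ and is attained at the common point $s_0$ of the intervals. For $s\notin I_i$,
$$
1-x^2(s)/x^2(s_0)\geq6^{-\nu i}/3\,.
$$
This has two consequences. First, $\Delta_{q_*}(s)$ is at least a constant times $\me+|s-s_0|^\nu$. Theorems~\ref{Th:main} and~\ref{Th:cube} then give $n^*(x,\me,10^5L_0)=O(\log(1/\me))$, uniformly in the choice of the halves. Second, a valid method must evaluate a point of $I_J$, where $J$ is the largest integer with $6^{-\nu J}>3\me$. This $J$ is of order $\log(1/\me)$, so the method makes at most $C'J$ evaluations, with $C'$ depending only on $C$.

We choose the halves in response to the method. Before each batch, the last interval chosen contains no evaluated point. If the $k$th batch has $n_k\geq1$ points, we repeatedly select a half that contains no more of them than the other. After at most $1+\log_2n_k$ selections the interval contains none. The values of $x$ outside this interval do not depend on later choices, so the answers are consistent. Since $I_J$ must eventually contain an evaluated point, the number $K$ of batches satisfies
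$$
J<\sum_{k=1}^K(1+\log_2n_k)\leq K\log_2(2C'J/K)\,,
$$
by concavity of the logarithm. This bounds $K/J$ from below by a positive constant that depends only on $C'$. \qed

%______________________________________________________________
\end{document}
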